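# Sharp condition-number thresholds for SGD with uncorrected importance sampling

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic gradient; Importance sampling; Line-search; Gradient clipping; Non-convergence

**Abstract.** Several stochastic gradient methods weight each example according to the norm of its gradient and never undo this weighting. They include the mini-batch Adaptive Importance Sampling method of Camellini, Crisci, De Magistris and Franchini, uncorrected prioritized sampling, and per-example clipping. Their mean direction is generally not a gradient, so it is unclear whether they minimize anything.

We answer this question for smooth strongly convex losses through an explicit function $D$ of the weighting and of the condition number $\kappa$. If $D<2$, the method descends a hidden objective and approaches the zeros of its mean direction, even with stale norms. If $D>2$, it can cycle forever on a quadratic problem, and it can reproduce any smooth dynamical system of dimension less than $D$. The transition is at $\kappa=29+12\sqrt6$ for weights proportional to the gradient norm, and at $\kappa=5+4\sqrt2$ for clipping. For the mixture distribution used by Camellini et al., we find the exact threshold for uniqueness of the equilibrium and bound the convergence threshold on both sides.

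## 1. Introduction

We study the finite-sum problem

$$\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where every $f_i$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa=L/\mu$.

Importance sampling improves Stochastic Gradient Descent (SGD) by drawing examples with large gradients more often. The SGD-AIS method of Liu et al. [2] builds its probabilities $p_i^k$ from the most recently observed gradient norms. Camellini et al. [1] add an Armijo line-search and draw a mini-batch $\mathcal N_k$ directly from $p^k$, with the estimator

$$g_k=\frac{1}{n\sum_{i\in\mathcal N_k}p_i^k}\sum_{i\in\mathcal N_k}\nabla f_i(w_k).\tag{2}$$

They leave two questions open: whether the mini-batch method converges, and whether growing batches remove the oscillations seen in their experiments.

The usual analyses of importance sampling [2–5] rely on unbiasedness. The estimator (2) is described as unbiased in [1], but it is not. Its denominator is shared by the whole batch, so it changes only the length of the step. For large batches the method follows a field

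$$W(w)=\frac1n\sum_{i=1}^n\omega_i(w)\nabla f_i(w),\tag{3}$$

whose weights depend on the gradient norms. Such fields also arise from prioritized replay [6] with gradient-norm priorities and incomplete correction, and from per-example clipping in private learning [7].

In special cases $W$ is the gradient of a modified loss. This is known for priorities given by a scalar residual [8] and for clipped generalized linear models [9], and it fails in general [9]. Other works bound the bias of clipping [10,11], or describe the implicit bias of per-example normalization on special data [12]. These results do not determine whether the iterates settle down.

The answer depends on the elasticity $a=s\psi'(s)/\psi(s)$ of the weights $\omega_i=\psi(\|\nabla f_i\|)$, through the number

$$D(a,\kappa)=\frac{\big(a(\kappa-1)-4\big)^2}{8(2+a)(\kappa+1)}.\tag{4}$$

**First contribution.** If $D<2$, there is a function $\Phi$ that decreases at rate $\|W\|^2$ along $\dot w=-W(w)$ and satisfies a descent lemma. This gives convergence results that allow stale norms and step-sizes chosen by line-search. If $D<1$, the limit is unique.

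**Second contribution.** Both conditions are sharp. For every integer $1\le\ell<D$, every smooth vector field on $\mathbb R^\ell$ can be reproduced to any accuracy on an attracting hyperplane. Quadratic losses already give several equilibria when $D>1$, cycles when $D>2$, and the Lorenz system when $D>3$.

Table 1 lists the resulting thresholds, which are independent of $n$ and $d$.

**Table 1.** Values of $\kappa$ at which $D=1,2,3$.

| Weight | Uniqueness is lost | Convergence is lost | All 3-dimensional dynamics appear |
|---|---|---|---|
| $\psi(s)=s+s_0$, $s_0\ge0$ | $17+12\sqrt2\approx33.97$ | $29+12\sqrt6\approx58.39$ | $41+24\sqrt3\approx82.57$ |
| $\psi(s)=\min\{1,s_0/s\}$, $s_0>0$ | $1$ | $5+4\sqrt2\approx10.66$ | $9+4\sqrt6\approx18.80$ |

The proofs draw on three classical ideas. The condition $D<1$ is Strang's criterion for the product of two positive definite matrices to have a positive definite symmetric part [13]. Area contraction was used by Smith [14] and by Li and Muldowney [15] to prove convergence of $C^1$ flows through the closing lemma. We need a quantitative version for Lipschitz fields, and prove it directly. Placing arbitrary dynamics on an attracting hypersurface goes back to Smale's work on competing species [16].

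Section 2 describes the algorithms, and Section 3 derives (4). Section 4 proves convergence, Section 5 constructs the counterexamples, and Section 6 concludes.

## 2. Importance sampling without correction

### 2.1. Mini-batch SGD-AIS

Let $s_i(w)=\|\nabla f_i(w)\|$ and $\bar s=\frac1n\sum_i s_i$. Algorithm 4 of [1] keeps a table $\pi^k$, initially $(1,\dots,1)$, and draws $m$ independent indices from

$$p_i^k=\alpha\frac{\pi_i^k}{\sum_j\pi_j^k}+\frac{1-\alpha}{n}.\tag{5}$$

It sets $\pi_i^{k+1}=s_i(w_k)$ for the drawn indices and takes the step $w_{k+1}=w_k-\eta_kg_k$. The step-size $\eta_k$ comes from a decreasing rule or a line-search. We hold $\alpha\in(0,1)$ constant, count repeated indices with multiplicity, and sample uniformly if the whole table vanishes.

To see the bias, take three losses $\frac12(w-y_i)^2$ with $y=(0,0,3)$. At the minimizer $w=1$ their gradients are $(1,1,-2)$. With exact norms and $\alpha=0.8$, formula (5) gives $p=(4,4,7)/15$. For $m=2$,

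$$\mathbb E[g_k]=\frac13\Big(\frac{16}{15}-\frac{14}{15}-\frac{112}{165}\Big)=-\frac2{11}\ne0 .$$

The convergence theorems of [1] concern $m=1$ and are unaffected.

### 2.2. General weights

We consider two kinds of weights.

- **(S) Separable weights:** $\omega_i=\psi(s_i)$. The function $\psi$ is locally Lipschitz on $[0,\infty)$, positive on $(0,\infty)$, and $C^\infty$ outside a finite set. Outside that set, $a(s)=s\psi'(s)/\psi(s)\ge-1$.
- **(M) Mixture weights:** $\omega_i=\alpha s_i+(1-\alpha)\bar s$, with $\alpha\in(0,1)$.

Write $\bar\omega=\frac1n\sum_i\omega_i$. The algorithms have the form

$$w_{k+1}=w_k-h_kv_k,\tag{6}$$

where $v_k$ is computed from $m_k$ independent draws. The batch sizes are deterministic, while $h_k>0$ may depend on the current batch. The weights can enter in two ways.

- **Prioritized sampling.** The probabilities are proportional to the weights evaluated at the table $\pi^k$, which is updated as above. The vector $v_k$ is the plain batch average of the gradients. In case (S) we require $\psi(0)>0$. We put $V=W/\bar\omega$.
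- **Reweighting.** In case (S), the indices are uniform and $v_k$ is the batch average of $\psi(s_i(w_k))\nabla f_i(w_k)$. We put $V=W$.

The method of Section 2.1 is prioritized sampling with weights (M) and

$$h_k=\frac{m\,\eta_k}{n\sum_{i\in\mathcal N_k}p_i^k}\in\Big[\frac{\eta_k}{n},\frac{\eta_k}{1-\alpha}\Big].\tag{7}$$

## 3. The critical dimension

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and the $f_i$ have no common minimizer.

Under this assumption $\bar\omega>0$ everywhere. The fields $W$ and $V$ are locally Lipschitz and have the same zero set $Z$. Put

$$c=\frac{L+\mu}2,\qquad r=\frac{L-\mu}2.$$

For a subspace $E$ with orthogonal projection $P_E$, let $\operatorname{tr}_EA=\operatorname{tr}(P_EA)$.

**Definition 1.** For weights (S), set $D^+=D^-=\sup_sD(a(s),\kappa)$. For weights (M), set $D^-=\alpha D(1,\kappa)$ and define $D^+$ by

$$(1-D^+)\mu=\min_{0\le t\le1}\Big\{\alpha\Big[c(1+t^2)-r\sqrt{1+3t^2}\Big]+(1-\alpha)\Big[\frac{c(1-t^2)}2-\frac{r^2}{2c}\Big]\Big\}.\tag{8}$$

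For $a\ne0$ and an integer $\ell\ge1$, solving (4) shows that $D(a,\kappa)>\ell$ exactly when

$$\kappa>\kappa_\ell(a):=\frac{2(2+a)\big(\sqrt\ell+\sqrt{\ell+a}\big)^2}{a^2}-1 .$$

Since $D$ is convex in $a$ and $D(0,\kappa)<1$, this gives Table 1.

In case (M) with $\alpha>1/3$, completing the square in $y=\sqrt{1+3t^2}$ gives

$$D^+\le D(1,\kappa)+\frac{(1-\alpha)(\kappa-1)^2}{8(3\alpha-1)(\kappa+1)},\tag{9}$$

with equality when $3\alpha r/((3\alpha-1)c)\in[1,2]$.

**Lemma 1.** *Under Assumption 1, for almost every $w$ and every subspace $E$ of dimension $\ell\ge1$, the Jacobian $W'$ satisfies*

$$\operatorname{tr}_EW'(w)\ge(\ell-D^+)\,\mu\,\bar\omega(w).$$

**Proof.** Each $\nabla f_i$ is bi-Lipschitz, so preimages of null sets are null and the chain rule applies almost everywhere. Let $H_i=\nabla^2f_i(w)$ and $u_i=\nabla f_i(w)/s_i$. Then $H_i$ is symmetric and $\|H_i-cI\|\le r$.

Let $H$ be any such matrix, $u$ a unit vector, and $b$ a vector. Choose a unit vector $e\in E$ with $P_Eb\in\mathbb Re$, and put $q=e+\langle b,e\rangle u$. Completing $e$ to an orthonormal basis of $E$ gives

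$$\operatorname{tr}_E\big[(I+bu^\top)H\big]\ge(\ell-1)\mu+\langle q,He\rangle\ge(\ell-1)\mu+c\langle q,e\rangle-r\|q\|.\tag{10}$$

*Case (S).* Here

$$W'=\frac1n\sum_i\psi(s_i)\big(I+a(s_i)u_iu_i^\top\big)H_i .$$

Apply (10) with $b=au$, choosing $e$ so that $P_Eu=te$ with $t\in[0,1]$. Then $\langle q,e\rangle=1+at^2$ and $y^2:=\|q\|^2=1+a(2+a)t^2$. Hence

$$c\langle q,e\rangle-r\|q\|=\frac{c(1+a+y^2)}{2+a}-ry\ \ge\ \frac{c(1+a)}{2+a}-\frac{r^2(2+a)}{4c}=\big(1-D(a,\kappa)\big)\mu.\tag{11}$$

Summing over $i$ proves the claim.

*Case (M).* Put $\nu_i=s_i/(n\bar s)$ and $\bar u=\sum_i\nu_iu_i=\nabla F/\bar s$. Then $\bar\omega=\bar s$ and

$$\frac{W'}{\bar s}=\alpha\sum_i\nu_i(I+u_iu_i^\top)H_i+\frac{1-\alpha}n\sum_i(I+\bar uu_i^\top)H_i.\tag{12}$$

Let $t_i=\|P_Eu_i\|$ and $\bar t=\|P_E\bar u\|$. For a term of the first sum,

$$c\langle q,e\rangle-r\|q\|=c(1+t_i^2)-r\sqrt{1+3t_i^2}.$$

For a term of the second sum, $2\langle q,e\rangle=\|q\|^2+1-\bar t^2$, so

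$$c\langle q,e\rangle-r\|q\|\ge\frac{c(1-\bar t^2)}2-\frac{r^2}{2c},\tag{13}$$

with equality when $\|q\|=r/c$. Jensen's inequality gives $\bar t^2\le\sum_i\nu_it_i^2$, and the claim follows from (8). □

## 4. Convergence results

Fix $R\ge\|w_0\|$ with $\mu R>\max_i\|\nabla f_i(0)\|$, and let $B=\{\|w\|\le R+1\}$. By strong convexity, $\langle W(w),w\rangle>0$ whenever $\|w\|\ge R$. Thus $Z\subset B$, and $Z\neq\emptyset$ by Brouwer's theorem.

**Theorem 1 (hidden objective).** *Under Assumption 1, suppose that $D^+<2$. There are a Lipschitz function $\Phi:B\to\mathbb R$ and constants $K,\bar h>0$ such that:*

1. *Every solution of $\dot w=-W(w)$ in $B$ satisfies $\frac{d}{dt}\Phi(w)=-\|W(w)\|^2$.*
2. *If $0<h\le\bar h$, and both $w$ and $w^+=w-h(W(w)+\varepsilon)$ lie in $B$, then*

$$\Phi(w^+)\le\Phi(w)-\frac h8\|W(w)\|^2+2K^2h\|\varepsilon\|^2.\tag{14}$$

**Proof.** On a ball slightly larger than $B$, let $\Lambda$ be a Lipschitz constant of $W$. By Lemma 1 there is $\nu>0$ such that $\operatorname{tr}_EW'\ge\nu$ almost everywhere on that ball, for all planes $E$. Put $K=1+2\Lambda/\nu$.

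*Step 1: smooth fields.* Suppose first that $W$ is smooth. The flow $\varphi_t$ of $-W$ maps $B$ into itself. The area $A$ of a parallelogram transported by $\varphi_t'$ satisfies $\dot A=-(\operatorname{tr}_EW')A$, where $E$ is its current plane. So $\varphi_t'$ multiplies areas by at most $e^{-\nu t}$.

Consider the one-form $\xi=\sum_jW_j\,dw_j$. Since $|d\xi(v,v')|\le2\Lambda\|v\wedge v'\|$, we have

$$|(\varphi_t^*d\xi)(v,v')|\le2\Lambda e^{-\nu t}\|v\|\|v'\|.$$

The closed two-forms $\beta_T=\int_0^T\varphi_t^*d\xi\,dt$ therefore converge uniformly to a form $\beta$ of norm at most $2\Lambda/\nu$. Write $\iota_W\beta=\beta(W,\cdot)$. By Cartan's formula,

$$d(\iota_W\beta_T)=\mathcal L_W\beta_T=-\int_0^T\frac d{dt}\varphi_t^*d\xi\,dt=d\xi-\varphi_T^*d\xi .$$

Hence $d(\xi-\iota_W\beta_T)=\varphi_T^*d\xi\to0$ uniformly. By Stokes' theorem, the continuous form $\xi-\iota_W\beta$ has zero integral around every triangle in $B$. It therefore equals $d\Phi$ for a $C^1$ function $\Phi$ with $\Phi(0)=0$. As $\beta(W,W)=0$,

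$$\langle\nabla\Phi,W\rangle=\|W\|^2,\qquad\|\nabla\Phi\|\le K\|W\|.$$

Consequently, for every Lipschitz curve $\gamma:[0,1]\to B$ and every $h\ge0$,

$$\Big|\Phi(\gamma(1))-\Phi(\gamma(0))+h\int_0^1\|W(\gamma)\|^2dt\Big|\le K\int_0^1\|W(\gamma)\|\,\|\dot\gamma+hW(\gamma)\|\,dt.\tag{15}$$

*Step 2: Lipschitz fields.* Sufficiently fine mollifications of $W$ have the same constants $\Lambda,\nu$ on $B$, and they point outward on $\partial B$. Their potentials are uniformly Lipschitz, so a subsequence converges uniformly to some $\Phi$. Inequality (15) passes to the limit. Applied to pieces of trajectories, it gives the first assertion.

*Step 3: the descent inequality.* Apply (15) to the segment from $w$ to $w^+$. On this segment,

$$\|W(\gamma)-W(w)\|\le\rho:=\Lambda h(\|W(w)\|+\|\varepsilon\|).$$

Young's inequality gives

$$\Phi(w^+)-\Phi(w)\le h\int_0^1\Big(-\frac{\|W(\gamma)\|^2}2+\frac{K^2(\rho+\|\varepsilon\|)^2}2\Big)dt\le h\Big(-\frac{\|W(w)\|^2}4+\frac32K^2\rho^2+K^2\|\varepsilon\|^2\Big).$$

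For $h\le\bar h=1/(5K\Lambda)$, the middle term is at most $(\|W(w)\|^2+\|\varepsilon\|^2)/8$. This proves (14). □

From now on, $C$ and $\bar h$ denote positive constants that may change between occurrences. They may depend on the problem, the weights and $R$, but not on the step-sizes or batch sizes.

On $B$, the field $V$ is $W$ times a scalar function bounded above and away from zero. Hence, for $h\le\bar h$ and both points in $B$,

$$\Phi\big(w-h(V(w)+\varepsilon)\big)\le\Phi(w)-C^{-1}h\|V(w)\|^2+Ch\|\varepsilon\|^2.\tag{16}$$

Let $\mathcal F_k$ be the history before batch $k$ is drawn. We split $\varepsilon_k=v_k-V(w_k)$ into the sampling error $\varepsilon_k'=v_k-\mathbb E[v_k|\mathcal F_k]$ and the staleness error $\varepsilon_k''=\varepsilon_k-\varepsilon_k'$. The next lemma holds for every $\kappa$.

**Lemma 2.** *Under Assumption 1, let $h_k\le\bar h$ for all $k$. Then $\|w_k\|\le R$, and for every $T$,*

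$$\mathbb E[\|\varepsilon_k'\|^2|\mathcal F_k]\le\frac C{m_k},\qquad\sum_{k<T}\mathbb E\|\varepsilon_k''\|^2\le C+C\sum_{k<T}\mathbb E[h_k^2\|v_k\|^2].\tag{17}$$

*If $h_k=h_0/(k+1)$, the tails $M_k=\sum_{j\ge k}h_j\varepsilon_j$ exist almost surely, and*

$$\mathbb E\sup_{j\ge k}\|M_j\|^2\le\frac{Ch_0^2}{k+1}.\tag{18}$$

**Proof.** For $h\le1/L$ and $\|w\|\le R$,

$$\|w-h\nabla f_i(w)\|\le(1-h\mu)R+h\|\nabla f_i(0)\|\le R.$$

For small $\bar h$, every new iterate is an average of such points. Thus $w_k$, $v_k$ and $\pi^k$ are bounded, and independence of the draws gives the first bound in (17).

For reweighting, $\varepsilon_k''=0$. For prioritized sampling, let $\Delta_k=\sum_i(\pi_i^k-s_i(w_k))^2$. We apply

$$\Big\|\frac x{\|x\|_1}-\frac y{\|y\|_1}\Big\|_1\le\frac{2\|x-y\|_1}{\|y\|_1}$$

to the stale weights $x$ and the current weights $y$. The inequality also holds with our convention for $x=0$, and it gives $\|\varepsilon_k''\|^2\le C\Delta_k$.

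All sampling probabilities exceed some $p_0>0$. Each $s_i$ is $L$-Lipschitz, so

$$\Delta_{k+1}\le\Big(1+\frac{p_0}2\Big)\sum_{i\notin\mathcal N_k}(\pi_i^k-s_i(w_k))^2+\Big(1+\frac2{p_0}\Big)nL^2h_k^2\|v_k\|^2 .$$

Therefore $\mathbb E\Delta_{k+1}\le(1-p_0/2)\mathbb E\Delta_k+C\,\mathbb E[h_k^2\|v_k\|^2]$. Summation gives the second bound in (17).

If $h_k=h_0/(k+1)$, then (17) gives $\sum_k\mathbb E\|\varepsilon_k''\|^2\le C$. Estimate (18) follows from Doob's inequality for $\sum h_j\varepsilon_j'$ and the Cauchy–Schwarz inequality for $\sum h_j\varepsilon_j''$. □

**Theorem 2 (convergence).** *Under Assumption 1, suppose that $D^+<2$ and $h_k\le h_{\max}\le\bar h$. Then*

$$\sum_{k<T}\mathbb E\big[h_k\|V(w_k)\|^2\big]\le C\Big(1+h_{\max}\sum_{k<T}\frac1{m_k}\Big).\tag{19}$$

*Moreover, $\operatorname{dist}(w_k,Z)\to0$ almost surely in each of these cases:*

- *(a) $\sum_k1/m_k<\infty$ and $\sum_kh_k=\infty$;*
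- *(b) $h_k=h_0/(k+1)$, with arbitrary batch sizes.*

*If $D^+<1$, then $Z$ is a single point.*

**Proof.** Let $\mathcal A$ be the left side of (19), and let $\mathcal E=\sum_{k<T}\mathbb E\|\varepsilon_k\|^2$. Summing (16) and using (17), we obtain

$$\mathcal A\le C+Ch_{\max}\mathcal E,\qquad\mathcal E\le C+C\sum_{k<T}\frac1{m_k}+Ch_{\max}\mathcal A+Ch_{\max}^2\mathcal E .$$

For small $\bar h$ these inequalities imply (19).

In case (a), it follows that $\sum_kh_k\|V(w_k)\|^2<\infty$ almost surely. We also have $\|V(w_{k+1})-V(w_k)\|\le Ch_k$ and $\sum_kh_k=\infty$. So whenever $\|V(w_k)\|\ge2\epsilon$, the tail of this series from index $k$ is at least $\epsilon^3/C$. This can happen only finitely often. Hence $V(w_k)\to0$, and compactness gives $\operatorname{dist}(w_k,Z)\to0$.

In case (b), put $\tilde w_k=w_k-M_k$. Then

$$\tilde w_{k+1}=\tilde w_k-h_kV(w_k).\tag{20}$$

Eventually $\tilde w_k\in B$ and $\|V(w_k)-V(\tilde w_k)\|\le C\|M_k\|$. By (18), $\sum_kh_k\|M_k\|^2<\infty$ almost surely, so (16) gives $\sum_kh_k\|V(\tilde w_k)\|^2<\infty$. The preceding argument now applies to $\tilde w_k$, and $M_k\to0$.

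Finally, if $D^+<1$, Lemma 1 with $\ell=1$ and mollification show that $W$ is strongly monotone on $B$. It therefore has only one zero. □

Two comments relate this result to the questions in [1].

- *Line-search.* By [1, Lemma 1], the Armijo step-sizes are bounded away from zero. In view of (7), Theorem 2 applies when their cap $\eta_{\max}$ is small enough. For a fixed cap and batch size $m$, the average of $\mathbb E\|V(w_k)\|^2$ over $T$ iterations is $O(1/T+1/m)$. With batches growing as in (a), $V(w_k)\to0$.
- *Location of the limit.* For weights (M), the minimizer $w^*$ of $F$ belongs to $Z$ exactly when $\sum_i\|\nabla f_i(w^*)\|\nabla f_i(w^*)=0$. This fails in the example of Section 2.1. Growing batches therefore do not remove the bias.

## 5. Non-convergence results

### 5.1. Arbitrary dynamics

Write $w=(x,z)\in\mathbb R^\ell\times\mathbb R$. Let $e_1,\dots,e_\ell$ be the coordinate vectors of $x$, and let $e_0$ be that of $z$. The *mirror image* of a loss is its composition with $z\mapsto-z$.

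**Theorem 3 (realization).** *Let $1\le\ell<D^-$. Let $X$ be a smooth vector field on $\mathbb R^\ell$, and let $\mathcal K\subset\mathbb R^{\ell+1}$ be a closed ball centered at the origin. There are $n$ and $\lambda,C_0>0$ with the following property.*

*For every small $\delta>0$ there is a mirror-symmetric family of $n$ smooth losses satisfying Assumption 1, such that $W_\delta(w):=C_0\delta^{-1}W(\delta w)$ obeys*

$$W_\delta(x,z)=(0,\lambda z)+O(\delta),\qquad W_\delta(x,0)=-\delta\,(X(x),0)+O(\delta^2)\tag{21}$$

*in the $C^1$ norm on $\mathcal K$. If $X$ is a polynomial of degree at most two, the losses can be chosen quadratic.*

By symmetry the hyperplane $z=0$ is invariant, and by (21) it is attracting within $\mathcal K$. After rescaling space and time, the motion on it is $\dot x=X(x)+O(\delta)$.

**Proof.** We first treat weights (S). Choose $S>0$ such that $\psi$ is smooth near $S$ and $D:=D(a,\kappa)>\ell$, where $a=a(S)$. Since $D>1$, we have $a\ne0$ and $r>0$. Set $C_0=n/(2\psi(S))$.

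*Step 1: pairs.* Given a unit vector $u$ and a smooth function $Q$ with Hessian between $\mu I$ and $LI$, the *pair* $(u,Q)$ consists of the two losses

$$\pm S\langle u,w\rangle+\delta^2Q(w/\delta).$$

They have no common minimizer. The map $g\mapsto\psi(\|g\|)g$ is odd, so the even-order Taylor terms of the two losses cancel. The pair thus contributes

$$(I+auu^\top)\nabla Q(w)+O(\delta^2)\tag{22}$$

to $W_\delta$. All remainders in this proof are in the $C^1$ norm on $\mathcal K$.

*Step 2: producing $X$.* For $j=1,\dots,\ell$, choose a smooth compactly supported function $\chi_j(x)$ with $a\,\partial_j\chi_j=-X_j$ on the projection of $\mathcal K$. Take the pairs

$$\big(e_j,\ \tfrac c2\|w\|^2+\delta\chi_j\big),\qquad\big(e_0,\ \tfrac c2\|w\|^2-\delta\chi_j\big).$$

They are admissible for small $\delta$. By (22), their total contribution is

$$\big(c(2\ell+a)x,\ c\ell(2+a)z\big)-\delta\,(X(x),0)+O(\delta^2).\tag{23}$$

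It remains to cancel the positive multiple of $x$.

*Step 3: cancelling the contraction.* Equality holds in (11) at $y_*=r(2+a)/(2c)$. The inequality $D>1$ says that $y_*>\sqrt{1+a}$, and $r<c$ gives $y_*<(2+a)/2$. Thus $y_*$ lies between $1$ and $1+a$, and it is attained by some $t\in[0,1]$. Put

$$u_j=te_j+\sqrt{1-t^2}\,e_0,\qquad q_j=e_j+atu_j.$$

On the plane spanned by $e_j$ and $e_0$, let $H_j=cI+rO_j$, where $O_j$ is the reflection taking $e_j$ to $-q_j/\|q_j\|$. On the orthogonal complement let $H_j=\mu I$. The spectrum of $H_j$ lies in $[\mu,L]$.

The $x$-block of $(I+au_ju_j^\top)H_j$ is diagonal. Its $j$-th entry is $(1-D)\mu<0$, and its other entries equal $\mu$. The $z$-entry is positive, because the trace on the plane of $e_j,e_0$ is that of a product of two positive semidefinite matrices.

For $\theta\in[0,1]$ let $H_j^\theta=(1-\theta)H_j+\theta\mu I$. Add $N$ copies of each pair $(u_j,\frac12\langle w,H_j^\theta w\rangle)$ and of its mirror image. The blocks coupling $x$ and $z$ cancel, the $z$-entry is nonnegative, and the $x$-block is

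$$2N\mu\big[(1-\theta)(\ell-D)+\theta(\ell+at^2)\big]I.$$

Together with (23), the coefficient of $x$ is a continuous scalar function of $\theta$. It is positive at $\theta=1$, and negative at $\theta=0$ if $N$ is large. Choosing $\theta$ where it vanishes proves (21).

*Step 4: quadratic losses.* Suppose that $X$ has degree at most two. For its affine part, use Step 2 with quadratic polynomials $\chi_j$ and no cutoff.

Its homogeneous quadratic part is a sum of fields $\langle b,x\rangle Ax$ with $A$ symmetric. Indeed,

$$2x_ix_je_k=x_i(x_je_k+x_ke_j)+x_j(x_ie_k+x_ke_i)-x_k(x_ie_j+x_je_i).$$

Given $(A,b)$, consider the four losses

$$\sigma Sz+\frac c2\|w\|^2+\tau\Big(\frac12\langle x,Ax\rangle+\sigma z\langle b,x\rangle\Big),\qquad\sigma,\tau\in\{-1,1\}.$$

They form a mirror-symmetric family, admissible if $\|A\|+\|b\|\le r$. Their contribution to $W_\delta$ is $2c(x,(1+a)z)+O(\delta)$. At the point $\delta(x,0)$ their gradient norms are $S+\delta\tau\langle b,x\rangle+O(\delta^2)$. So on $z=0$ their contribution is

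$$\Big(2cx+\frac{2a\delta}S\langle b,x\rangle Ax,\ 0\Big)+O(\delta^2).$$

The size restriction is removed by replacing $(A,b)$ with $J^2$ copies of $(A/J,b/J)$ for a large integer $J$. Finitely many such families therefore produce the quadratic part of $-\delta X$. Step 3 then cancels the linear term as before.

*Step 5: mixture weights.* For a large integer $M$, perform the construction with $S=1$ and $\psi(s)=\alpha s+(1-\alpha)/M$. It uses $n_1=4\ell N+n'$ losses, where $n'$ does not depend on $N$. Before fixing $N$ and $\theta$, add $Mn_1/2$ copies of each of the two losses

$$\pm M^{-2}z+\frac\mu2\|w\|^2.$$

By (22) at the level $M^{-2}$, they increase the $z$-entry, and they add $\frac12n_1\mu M\psi(M^{-2})/\psi(1)$ to the coefficient of $x$. At $\theta=0$, the factor multiplying $2N\mu$ in that coefficient becomes

$$\ell-D(a,\kappa)+\ell\,\frac{1-\alpha+\alpha/M}{\alpha+(1-\alpha)/M}.$$

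As $M\to\infty$, we have $a\to1$, and this factor tends to $\ell/\alpha-D(1,\kappa)<0$. So we can fix $M$, then $N$, then $\theta$, and obtain (21) for the weights $\psi$.

The constant parts of the gradients have mean zero and mean norm $(1+1/M)/(1+M)=1/M$. The first-order variations of the norms cancel within each pair and within each family of four. Hence $\nabla F(\delta w)=O(\delta)$ and $\bar s(\delta w)=1/M+O(\delta^2)$.

The fields for (M) and for $\psi$ differ by $(1-\alpha)(\bar s-1/M)\nabla F=O(\delta^3)$. This changes $W_\delta$ by $O(\delta^2)$, so (21) holds for (M). □

The theorem has three immediate consequences.

- *Sharpness in every dimension.* For $X(x)=x$, formula (21) gives a negative trace on an $\ell$-dimensional subspace. Lemma 1 excludes this when $\ell\ge D^+$.
- *Chaos.* The Lorenz field is quadratic and has a robust strange attractor [17]. Theorem 3 reproduces it with quadratic losses on $\mathbb R^4$ whenever $D^->3$.
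- *Only constant separable weights are always safe.* For any nonconstant $\psi$, we have $D^-\to\infty$ as $\kappa\to\infty$. For $\psi(s)=(s+s_0)^a$ with small $|a|$, convergence is lost at $\kappa_2(a)\sim32/a^2$.

### 5.2. Cycling of the stochastic methods

**Theorem 4 (non-convergence).** *Suppose that $D^->2$. There are quadratic losses on $\mathbb R^3$ satisfying Assumption 1 for which $\dot w=-W(w)$ has a nonconstant periodic orbit. In particular, no hidden objective exists.*

*There is also a starting point with the following property. If $h_k\le\bar h$, the event*

$$\{\,w_k\text{ does not converge and }\liminf_k\|V(w_k)\|>0\,\}$$

*has probability at least*

- *(a) $1-C\sum_k1/m_k$, for every step-size rule with $\sum_kh_k=\infty$;*
- *(b) $1-Ch_0^2$, if $h_k=h_0/(k+1)$, for arbitrary batch sizes;*
- *(c) $1-C\eta_0^2$, for the method of Section 2.1 with $\eta_k=\eta_0/(k+1)$ and any sufficiently large fixed batch size $m$.*

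**Proof.** We use a member of Qin's family of quadratic fields with a circular limit cycle [18]:

$$X(x)=\big(1-\|x\|^2-x_2(2-x_1),\ \ x_1(2-x_1)\big).$$

Let $U(x)=(\|x\|^2-1)e^{x_2+x_1x_2/4}$. Differentiation gives $\langle\nabla U,X\rangle=\Gamma U$ for a polynomial $\Gamma$, and on the unit circle

$$\Gamma=-x_1^2+\tfrac14(2-x_1)(x_1^2-x_2^2)\le-\tfrac14 .$$

The angular velocity on the circle is $2-x_1\ge1$. For small $u_0>0$, the component $\mathcal C$ of $\{|U|\le u_0\}$ containing the circle is therefore a compact annulus on which $\Gamma\le-1/5$ and the angular velocity is at least $1/2$.

Apply Theorem 3. On $\mathcal C\times[-\delta,\delta]$, the $x$-component of $-W_\delta$ is $\delta X+O(\delta^2)$. By symmetry, its $z$-component is $-(\lambda+O(\delta))z$.

Fix a small $\delta$, and let $\mathcal T$ be this region in the original coordinates. Throughout $\mathcal T$, the field $-V$ has positive angular velocity. In the rescaled coordinates it strictly decreases $U^2$ where $U^2\ge u_0^2/2$, and strictly decreases $z^2$ where $z^2\ge\delta^2/2$. The Poincaré–Bendixson theorem in the invariant plane gives the periodic orbit.

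By compactness, these strict inequalities persist for steps $w\mapsto w-h(V(w)+\varepsilon)$ with $h\le\bar h$ and $\|\varepsilon\|\le\bar\varepsilon$, for some $\bar h,\bar\varepsilon>0$. Where $U^2$ or $z^2$ is below half of its bound, such a step is too short to reach that bound. These steps thus map $\mathcal T$ into itself, and they advance the angle by an amount between $h/C$ and $Ch$. A sequence of them with $\sum_kh_k=\infty$ winds around the annulus forever, while $\|V\|$ stays bounded away from zero.

Take $w_0$ in the interior of $\mathcal T$. It remains to control the errors.

(a) For small $\bar h$ we have $w_1\in\mathcal T$. By (17), $\mathbb P(\|\varepsilon_k'\|>\bar\varepsilon/2)\le C/m_k$. In prioritized sampling, batch $k$ misses some index with probability at most $n(1-p_0)^{m_k}\le C/m_k$. If it misses none, then $\|\varepsilon_{k+1}''\|\le C\bar h\le\bar\varepsilon/2$. A union bound gives the claim.

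(b) By (18), $\sup_k\|M_k\|$ is below any prescribed constant with probability at least $1-Ch_0^2$. On this event $\tilde w_0\in\mathcal T$, and the steps (20) have errors at most $\bar\varepsilon$. Since $w_k-\tilde w_k\to0$, the claim follows.

(c) Let $b_k=\mathbb E[h_k\varepsilon_k'|\mathcal F_k]$. By (7) and (17), $\|b_k\|\le Ch_k/\sqrt m$. Redefine $M_k=\sum_{j\ge k}(h_j\varepsilon_j-b_j)$. The proof of (18) applies with $\eta_0$ in place of $h_0$, and (20) acquires the extra term $-b_k$. For large $m$ this term has norm at most $h_k\bar\varepsilon/2$, so we conclude as in (b). □

### 5.3. Multiple equilibria

The uniqueness condition of Theorem 2 is sharp for both kinds of weights.

**Theorem 5.** *If $D^+>1$, there are quadratic losses on $\mathbb R^2$ satisfying Assumption 1 for which $Z$ has at least three points.*

**Proof.** For a mirror-symmetric family, $W(x,0)$ is parallel to $e_1$, and its first component has the sign of $x$ for large $|x|$. It suffices to obtain the opposite signs at two points on either side of the origin. In case (S), this follows from Theorem 3 with $X(x)=x$.

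In case (M), let $t$ attain the negative minimum in (8). Then $t\ge1-r/c>0$. Otherwise $r/c<1-t$, and both brackets in (8) would be positive, since $\sqrt{1+3t^2}\le1+t$.

We can thus choose a unit vector $u'$ with $\|e_1+tu'\|=r/c$. Put $u=te_1+\sqrt{1-t^2}\,e_0$. As in Step 3 above, choose $H$ and $H'$ attaining equality in (10) for $q=e_1+tu$ and $q=e_1+tu'$, respectively.

Take the following quadratic losses, together with their mirror images:

- $M^3$ copies with gradient $M^{-2}u'$ at the origin and Hessian $H'$;
- $M^2$ copies with gradient $u$ at the origin and Hessian $H$;
- one loss with gradient $-Se_1$ at the origin and Hessian $\mu I$.

Uniformly for $1\le S\le2M$,

$$\frac n2\langle W(0),e_1\rangle=\alpha(M^2t-S^2)+O(M).$$

For large $M$, some $S$ in this interval gives $W(0)=0$.

As $M\to\infty$, the weights $\nu_i$ in (12) concentrate on the second group, the uniform weights concentrate on the first, and $\bar u\to te_1$. By the equality case of (13),

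$$\frac{\langle e_1,W'(0)e_1\rangle}{\bar s(0)}\longrightarrow(1-D^+)\mu<0 .$$

This gives the required signs near the origin. □

For $\alpha=0.8$, the final value used in [1], formula (9) and Theorems 2–5 give the following picture. The equilibrium is always unique below $\kappa\approx24.36$, and it need not be unique above that value. A hidden objective exists for $\kappa\le41.5$. Cycles can occur for $\kappa\ge70.5$, and Lorenz dynamics for $\kappa\ge101$.

## 6. Conclusions

For separable gradient-norm weights, the number (4) determines the worst-case behavior away from the threshold values themselves. The equilibrium is unique when $D<1$, a hidden objective exists when $D<2$, and all dynamics of dimension less than $D$ can occur.

For the mini-batch method of [1], growing batches lead to a generally biased limit when $\kappa$ is small, and they need not remove the oscillations when $\kappa$ is large. Dividing each sampled gradient by its own factor $np_i^k$ restores the mean direction $\nabla F$.

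The counterexamples are local worst-case constructions, and they do not show that cycling is typical on real data. For the mixture (5) with $\alpha<1$, the exact onset of cycling between the conditions $D^+=2$ and $D^-=2$ remains open.
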